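\documentclass[12pt,twoside]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\vskip 1ex}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{
\vskip 2mm\bf\Large\hrule height5pt \vskip 4mm
Probabilities from Rationality by Connectedness
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short geometric proof of the theorem of Sunehag and Hutter
that a rational decision maker with complete preferences acts
according to probabilities. The proof rotates a gain into a loss and
stops at the boundary between acceptance and rejection. It uses no
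separation theorem and no price functional, only the connectedness of
an interval, and it treats finitely and countably many outcomes at
once. It also shows exactly when the representing functional can be
taken to be nonzero. This is always so on $\R^m$ and $\ell^\infty$,
but not always on $c_0$.
\def\contentsname{\centering\normalsize Contents}\setcounter{tocdepth}{1}
\tableofcontents
\end{abstract}

\newpage
\section{Introduction}

We consider a decision maker that is offered contracts, each of which
specifies a reward for every outcome of an unknown event. Sunehag and
Hutter \cite{SH11} showed that if it has a consistent opinion on all
contracts, then it decides by the sign of an expected value. Their
main result (Theorem 5 there) concerns finitely many outcomes. They
derive it from a version for Banach sequence spaces (Theorem 23
there), which they obtain from the Hahn-Banach Theorem. Our aim is to
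prove both statements with as little work as possible.

The simplest alternative known to us goes back to the betting odds of
\cite{Ram31,deF37}. One assigns to a contract $x$ the supremum of the
prices at which it would be bought; see \cite[Thm.~3.8.1]{Wal91} and,
for complete preferences, \cite[Sec.~2.6]{CM12}. One then verifies
that this price is finite, superadditive, positively homogeneous and
odd, so that it is linear, and that its sign governs the decision. In
$\R^m$ one can instead prove the required separation by a nearest
point argument \cite{NM44}. That is also short, but it relies on an
inner product and does not reach spaces like $\ell^\infty$.

Here we avoid having to prove that some candidate function is linear.
The contracts that are limits both of acceptable and of rejectable
contracts form a subspace, directly by the axioms. A single arc shows
that this subspace misses at most one dimension. The expectation is
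the coordinate along that dimension.

The ingredients are classical. Connectedness was used to produce
points of indifference in \cite{HM53}, and linear representations of
preferences on topological vector spaces are studied in
\cite{NT95,Mab18}. The closest argument is the textbook proof that
the common algebraic boundary of two complementary convex sets is a
hyperplane or the whole space; see e.g.\ \cite{Hol75}. That proof
first establishes that the boundary is flat and then finds its
codimension using line segments. Our contribution is a shortened form
of this idea that fits the rationality axioms. The symmetry between
accepting and rejecting makes flatness automatic, one arc replaces the
segments and their case distinction, and working with the norm closure
supplies continuity.

Section \ref{two} gives the axioms and the theorem for finitely many
outcomes. Section \ref{three} contains the general theorem with its
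proof. It then turns to additivity, where we find that a corollary in
\cite{SH11} about $c_0$ needs an additional hypothesis.

\section{Rational Decisions with Finitely Many Outcomes}\label{two}

Let $X$ be a real normed space of finite or infinite sequences, with
pointwise operations. An element $x\in X$ is a \emph{contract}, which
pays $x_k$ if outcome $k$ occurs. A \emph{decision maker} is
identified with its set $Z\subseteq X$ of acceptable contracts. One of
the four axioms of \cite{SH11} says that the set of rejectable
contracts is $-Z$. With this substituted, the other three read as
follows.

\begin{definition}[Rationality]
The decision maker $Z\subseteq X$ is rational if
\begin{enumerate}
\item[(R1)] $Z\cup -Z=X$;
\item[(R2)] $Z$ is a convex cone, i.e.\ it is closed under addition
and under multiplication by nonnegative numbers;
\item[(R3)] $Z$ contains every contract whose rewards are all
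nonnegative, and no contract whose rewards are all strictly negative.
\end{enumerate}
\end{definition}

We write $\one$ for the contract that always pays $1$, and $e_i$ for
the contract that pays $1$ on outcome $i$ and $0$ otherwise.

\begin{theorem}[Existence of probabilities]\label{thm:P}
For every rational $Z\subseteq\R^m$ there is exactly one vector $p$
with $p_i\geq0$ and $\sum p_i=1$ such that
\begin{equation}\label{eq:P}
\{x\ |\ \textstyle\sum p_ix_i>0\}\subset Z\subseteq
\{x\ |\ \sum p_ix_i\geq0\}.
\end{equation}
\end{theorem}
\begin{proof}
Take $f$ from Theorem \ref{thm:LF} below. By (R3) no contract near
$-\one$ is in $Z$, so $-\one\notin\bar Z$ and $f(\one)>0$. Then
$p_i=f(e_i)/f(\one)$ is as required. It is unique since, by
\eqref{eq:P}, the contract $e_i-t\one$ is in $Z$ for $t<p_i$ and not
for $t>p_i$.
\end{proof}

\section{Rational Decisions with Countably Many Outcomes}\label{three}

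We now allow any normed space $X$ of finite or infinite sequences.
This includes $\R^m$ and every Banach sequence space. A linear
functional $f$ is \emph{positive} if $f(x)\geq0$ whenever all
$x_k\geq0$.

\begin{theorem}[Linear separation]\label{thm:LF}
For every rational $Z\subseteq X$ there is a positive continuous
linear functional $f$ on $X$ such that the closure of $Z$ is
$\bar Z=\{x\ |\ f(x)\geq0\}$ and
\begin{equation}\label{eq:LF}
\{x\ |\ f(x)>0\}\subset Z\subseteq\{x\ |\ f(x)\geq0\}.
\end{equation}
\end{theorem}
\begin{proof}
The closure $C=\bar Z$ is a convex cone by (R2), so $H=C\cap-C$ is a
linear subspace. If $C=X$, take $f=0$. Otherwise fix $u$ with
$-u\notin C$. Then $\pm u\notin H$, and $u\in C$ by (R1).

For any $x\in X$, the arc
$$
  u\cos\theta+x\sin\theta,\qquad 0\leq\theta\leq\pi,
$$
runs from $u\in C$ to $-u\in-C$. It is connected, and the closed sets
$C$ and $-C$ cover it by (R1), so it meets their intersection $H$.
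This does not happen at an endpoint, so there $\sin\theta\neq0$, and
solving for $x$ gives $x\in H+\R u$.

Hence $X=H\oplus\R u$, and writing $x=h+f(x)u$ with $h\in H$ defines a
linear functional $f$. Since $\pm h\in C$,
$$
  x\in C\iff f(x)u\in C\iff f(x)\geq0.
$$
In particular $f\geq0$ on $Z$, so $f$ is positive by (R3). If
$f(x)>0$ then $-x\notin Z$, so $x\in Z$ by (R1). Finally, $f$ is
continuous because $\{f\geq c\}=cu+C$ and $\{f\leq c\}=cu-C$ are
closed for every $c\in\R$.
\end{proof}

This completes the proof of both theorems. The rest of the section
concerns what they say about beliefs on an infinite set of outcomes.

\begin{remark}[Nonzero functionals]\label{rem:zero}
The statement in \cite{SH11} does not exclude $f=0$. Since
$\bar Z=\{f\geq0\}$, our $f$ is nonzero unless $Z$ is dense. If $Z$ is
dense, any continuous linear functional satisfying \eqref{eq:LF} is
nonnegative everywhere and hence zero. Thus Theorem \ref{thm:LF}
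delivers a nonzero functional whenever one exists.
\end{remark}

The dense case does occur, so one cannot add ``$f\neq0$'' to the
theorem. The following example is the usual ordering of an ultrapower
of $\R$. Its dense subspace $Z\cap-Z$ is used for another purpose in
\cite{Sto25}.

\begin{example}[Rationality without probabilities]\label{ex:U}
Let $X=c_0$ or $X=\ell^p$ with $1\leq p<\infty$. Let $\mathcal U$ be a
nonprincipal ultrafilter on the outcomes and put
$$
  Z=\{x\in X\ |\ \{k\ |\ x_k\geq0\}\in\mathcal U\}.
$$
One of the sets $\{k\ |\ x_k\geq0\}$ and $\{k\ |\ x_k\leq0\}$ is in
$\mathcal U$, which gives (R1). Closure of $\mathcal U$ under finite
intersections and supersets gives (R2). The set of all outcomes is in
$\mathcal U$ and the empty set is not, which gives (R3). Every
finitely supported contract is in $Z$, so $Z$ is dense. No
probabilities describe $Z$, since $-e_k\in Z$ forces $p_k=0$ for every
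$k$.
\end{example}

The claim in \cite[Cor.~24]{SH11} that every rational decision maker
on $c_0$ has a probability measure therefore needs a further
assumption. The Hahn-Banach argument there separates the interiors of
$Z$ and $-Z$, and these can be empty. Measurability is enough to
prevent this, by a standard category argument \cite{Pet50}.

\begin{proposition}[Borel decision makers]\label{p:borel}
If $X$ is a Banach sequence space and $Z\neq X$ is rational and Borel,
then $Z$ is not dense.
\end{proposition}
\begin{proof}
We use Baire's theorem that no nonempty open subset of $X$ is meager,
and the fact that every Borel set differs from an open set by a meager
set. By (R1), $Z$ is not meager, so $B\setminus Z$ is meager for some
nonempty open $B$. For $y$ in the open set $V=B+B$, each of $Z$ and
$y-Z$ covers the nonempty open set $B\cap(y-B)$ up to a meager set.
They therefore meet, and $y\in Z+Z\subseteq Z$. So $V\subseteq Z$. A
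dense $Z$ would meet $x-V$ for every $x$, giving
$x\in Z+V\subseteq Z$, contrary to $Z\neq X$.
\end{proof}

\begin{corollary}[Additivity]
1. For a rational $Z\subseteq\ell^\infty$, \eqref{eq:LF} holds with
$f$ the expectation under a finitely additive probability.\\
2. For a rational $Z\subseteq c_0$, \eqref{eq:LF} holds with $f$ the
expectation under a countably additive probability if and only if $Z$
is not dense. This is the case whenever $Z$ is Borel.
\end{corollary}
\begin{proof}
1. By (R3), the open unit ball around $-\one$ misses $Z$, so we can
scale the $f$ of Theorem \ref{thm:LF} to have $f(\one)=1$. Then
$\mu(A)=f(\one_A)$, where $\one_A$ is the indicator of $A$, is a
finitely additive probability. The identity $f(x)=\int x\,d\mu$ holds
by linearity if $x$ takes finitely many values, and by continuity for
all $x$.

2. The positive continuous linear functionals on $c_0$ are the sums
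$\sum p_kx_k$ with $p_k\geq0$ and $\sum p_k<\infty$. They can be
normalized exactly when they are nonzero, so Remark \ref{rem:zero}
gives the equivalence. Proposition \ref{p:borel} applies to Borel $Z$
since $(-2^{-k})_k\notin Z$.
\end{proof}

\section{Conclusions}

We derived the implicit beliefs of a complete rational decision maker
from the fact that a path from acceptance to rejection must cross the
boundary between them. The same few lines prove the finite and the
countable theorem of \cite{SH11}. They need neither completeness of
the norm nor any continuity assumption on the preferences, and they
give a nonzero functional in every case where there is one.

\end{document}
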